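# Which Decision-Optimal Predictor Does Prediction Loss Guidance Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision loss rarely identifies a predictor: a whole manifold of parameters can make equally good decisions while predicting very differently. Prediction loss guided decision-focused learning (Jeon et al. 2025) tilts the decision gradient toward the prediction gradient with a weight $\alpha_k$, and scales the result by the geometric mean of their norms. We ask which point of the manifold this method selects. We prove that the geometric mean sustains an oscillation across the manifold. As $\alpha_k$ decays, this oscillation turns the method into prediction-focused learning along the manifold with learning rate $\lambda\alpha_k\eta_k^2/2$, where $\eta_k$ is the step size and $\lambda$ is the sharpness of the decision loss. A competing drift of order $\eta_k^4$ lowers the sharpness. Depending on the two schedules, the method selects a locally most accurate predictor, selects a locally flattest one, or leaves every predictor stable. The published sigmoid schedule is never in the first regime. For portfolio optimization with a linear model, the method recovers the most accurate decision-optimal predictor if and only if $\sum_k\alpha_k\eta_k^2=\infty$.

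## 1 Introduction

We consider pipelines of the form
$$a^*(\hat y)=\arg\min_{a\in\mathcal A}\mathrm{cost}(a,\hat y),\qquad \hat y=M_\theta(x),$$
in which a model with parameters $\theta\in\mathbb R^n$ supplies the coefficients of an optimization problem. Prediction-focused learning (PFL) fits $\theta$ with a prediction loss $\mathcal L_{pred}$. Decision-focused learning (DFL) uses the loss $\mathcal L_{dec}$ of the resulting decisions.

Jeon et al. (2025) combine the two. With $u_{pred}$ and $u_{dec}$ denoting the normalized gradients, their update is
$$\theta_{k+1}=\theta_k-\eta_k\,g_{\alpha_k}(\theta_k),\qquad g_\alpha=m\,\frac{\alpha u_{pred}+u_{dec}}{\|\alpha u_{pred}+u_{dec}\|},\qquad m=\sqrt{\|\nabla\mathcal L_{pred}\|\,\|\nabla\mathcal L_{dec}\|},\tag{1}$$
with the sigmoid schedule $\alpha_k=(1+e^{k-c})^{-\kappa}$. Their convergence theorem concerns Pareto stationarity when $\kappa=0$.

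When $\alpha_k<1$, the decision gradient has priority, and the natural destination is the set $S$ of minimizers of $\mathcal L_{dec}$. This set is often large. A common shift of all predicted returns does not change a portfolio, and outputs that the solver ignores do not change any decision. Every point of $S$ is Pareto stationary, however poorly it predicts. This leaves a question: **once the decisions are optimal, does the guide still improve the predictions?**

The formula suggests that it does not, since $m=0$ on $S$. However, $m$ vanishes only like the square root of the distance to $S$, so the iterates keep overshooting. Each overshoot gives the guide a small step along $S$. In this paper, we determine the size of these steps and their cumulative effect.

Our contributions are as follows:

- We derive the effective update along $S$ with exact constants, for almost every initialization and without added noise or convexity.
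- We identify three regimes (accuracy, flatness and no selection), and show that the first two avoid saddle points.
- We show that guidance need not decay. For a constant weight below one, the threshold for selection is $\sum\eta_k^2=\infty$, the opposite of the usual step size condition. Large weights require randomized steps in our proof.
- We give a global, necessary and sufficient condition for the portfolio problem.

## 2 Related Works

**Decision-Focused Learning.** Lee, Jin and Lee (2026a) describe the regret gradient as a projection of the prediction error that discards decision-irrelevant components. The same authors (2026b) recover lost accuracy after training, by a convex program that preserves the decisions of a linear solver. We ask when the training rule (1) recovers accuracy by itself.

**Hierarchical Optimization.** Minimizing one loss over the minimizers of another is the simple bilevel problem. In convex problems, a vanishing weight on the secondary loss selects the bilevel solution if the weight is not integrable over time (Cabot 2005; Solodov 2007). In our notation this would read $\sum\alpha_k\eta_k=\infty$. Gong, Liu and Liu (2021) choose the weight adaptively, and Shen, Xiao and Chen (2023) obtain exactness from a constant penalty on the gradient norm. We show that the classical condition is insufficient for (1).

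**Oscillation Near Minimizers.** The closest analysis is that of Arora, Li and Panigrahi (2022). They show that normalized gradient descent oscillates along the top Hessian eigenvector and drifts toward lower sharpness, over finite rescaled horizons and with small injected noise. We borrow their separation into fast normal motion and slow tangential motion, and our flatness term is their drift evaluated at the step length that (1) generates. Josz (2026) treats diminishing steps when a suitable Lyapunov function exists. Caporali, Altschuler and Hanin (2026) prove convergence to locally flattest minima for a damped Polyak rule. These works concern a single loss and other step rules. To our knowledge, the accuracy term, its competition with flatness, and the resulting thresholds are new.

Our energy function is modeled on those that prove period-two behavior in symmetric networks (Goles and Olivos 1980; Marcus and Westervelt 1989). Our invariant cone arguments follow the stable manifold approach to saddle avoidance (Lee et al. 2016; Panageas, Piliouras and Wang 2019).

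## 3 Methodology

### 3.1 Problem Settings

We set $g_\alpha=0$ where either gradient vanishes, which makes $g_\alpha$ continuous for $\alpha<1$. The following assumption holds throughout.

**Assumption 3.1 (Losses and Schedules).** Both losses are $C^\infty$. The set $S=\arg\min\mathcal L_{dec}$ is a submanifold with $0<\dim S<n$. At each $p\in S$, the Hessian $H(p)=\nabla^2\mathcal L_{dec}(p)$ has kernel $T_pS$, and $b(p):=\|\nabla\mathcal L_{pred}(p)\|>0$. The schedules satisfy
$$0<\eta_k\to0,\qquad \eta_{k+1}/\eta_k\to1,\qquad \textstyle\sum_k\eta_k=\infty,\qquad 0\le\alpha_k\le\bar\alpha<1.$$

The condition $b>0$ says that PFL alone would not stop at a decision-optimal predictor. We write $\lambda(p)$ for the top eigenvalue of $H(p)$, called the *sharpness*, and $e(p)$ for a corresponding unit eigenvector. The gradient along $S$ is $\nabla_S$, and $p_k$ is the point of $S$ nearest to $\theta_k$.

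Some results also use a genericity condition.

**Assumption 3.2 (Genericity).** The eigenvalue $\lambda(p)$ is simple on $S$. Each map $F_k=\mathrm{id}-\eta_kg_{\alpha_k}$ has an invertible Jacobian almost everywhere on the set where both gradients are nonzero.

The Jacobian condition holds for all but countably many constant multiples of any step size schedule (Lemma A.4).

### 3.2 An Observation on the Geometric Mean

A short calculation motivates the results. Ignore the tilt, and let $z$ be the signed distance from $S$ along $e$. Then $m\approx\sqrt{\lambda b|z|}$, and (1) becomes
$$z^+\approx z-\eta\sqrt{\lambda b|z|}\;\mathrm{sign}(z).$$
The point $z=0$ repels for every $\eta>0$. There is instead an attracting two-cycle with step length $\lambda b\eta^2/2$. The tilt then contributes
$$\frac{\lambda b\eta^2}{2}\cdot\alpha u_{pred}=\frac{\lambda\alpha\eta^2}{2}\,\nabla\mathcal L_{pred}.$$
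The geometric mean thus restores exactly the norm that was removed from the prediction gradient.

### 3.3 Theoretical Analysis

We first give conditions for reaching $S$. We then derive the motion along $S$ and identify its limit. The proofs are in Appendix A.

**Definition 3.3 (Settling and Stability).** A run *stops* if it lands exactly on a point where one of the gradients vanishes. It *settles* if it never stops and $\mathrm{dist}(\theta_k,K)\to0$ for some compact $K\subset S$. A point $p\in S$ is *stable* if, for every $\varepsilon>0$, all runs started close enough to $p$ converge to a point of $S$ within $\varepsilon$ of $p$.

**Proposition 3.4 (Reaching Optimal Decisions).** A run stops or settles in each of the following cases.

1. The run is bounded, $\mathcal L_{dec}$ has no critical point outside $S$, and the critical points of $\mathcal L_{pred}$ are nondegenerate.
2. The set $S$ is compact and the run starts close enough to it.

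Under Assumption 3.2, the initializations that stop form a null set in both cases.

Below, "almost every settling run" means every settling run whose initialization lies outside a Lebesgue null set.

**Theorem 3.5 (Effective Update).** Suppose Assumption 3.2 holds and $\alpha_k\to0$. Then almost every settling run satisfies
$$p_{k+1}=p_k-\frac{\lambda\alpha_k\eta_k^2}{2}\,\nabla_S\mathcal L_{pred}-\frac{\lambda b^2\eta_k^4}{16}\,\nabla_S\lambda+o(\alpha_k\eta_k^2+\eta_k^4),\tag{2}$$
with all functions evaluated at $p_k$. Moreover, with eventually alternating signs,
$$\theta_k-p_k=\pm\frac{\lambda b\eta_k^2}{4}\,e+o(\eta_k^2),\qquad \frac{\|\nabla\mathcal L_{dec}(\theta_k)\|}{\|\nabla\mathcal L_{pred}(\theta_k)\|}\sim\Big(\frac{\lambda\eta_k}{2}\Big)^2.$$

The first drift in (2) is PFL restricted to decision-optimal predictors. The last formula shows that, late in training, the gradient norm ratio studied by Jeon et al. is determined by the step size and the sharpness alone.

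**Theorem 3.6 (Three Regimes).** In (a) and (b), suppose Assumption 3.2 holds and $\alpha_k\to0$.

**(a) Accuracy.** If $\eta_k^2=o(\alpha_k)$ and $\sum\alpha_k\eta_k^2=\infty$, almost every settling run has $\nabla_S\mathcal L_{pred}(p_k)\to0$. If the critical points of $\mathcal L_{pred}|_S$ are nondegenerate, almost every settling run converges to a local minimizer of $\mathcal L_{pred}|_S$.

**(b) Flatness.** If $\alpha_k=o(\eta_k^2)$ and $\sum\eta_k^4=\infty$, the same statements hold with $\lambda$ in place of $\mathcal L_{pred}|_S$.

**(c) No selection.** If $\sum(\alpha_k\eta_k^2+\eta_k^4)<\infty$, every settling run converges and every point of $S$ is stable.

In particular, the usual condition $\sum\eta_k^2<\infty$ always gives case (c). Even a local maximizer of the prediction loss on $S$ is then stable.

**Corollary 3.7 (Sigmoid Schedule).** For every $\kappa>0$ and every $c$, the sigmoid schedule is in regime (b) if $\sum\eta_k^4=\infty$, and in regime (c) otherwise.

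Indeed, the sigmoid decays exponentially, while $\eta_{k+1}/\eta_k\to1$ makes $\eta_k$ decay subexponentially. Early guidance may change where the run reaches $S$, but the eventual selection rule does not involve prediction accuracy.

One might expect that $\alpha_k$ must vanish to protect the decisions. Proposition 3.4 shows otherwise, and constant guidance also selects by accuracy.

**Theorem 3.8 (Constant Guidance).** Let $\alpha_k=\alpha\in(0,1)$ and $\sum\eta_k^2=\infty$.

1. For each compact $K\subset S$ there is $\alpha_*>0$ such that, if $\alpha<\alpha_*$, every run that settles at $K$ has $\nabla_S\mathcal L_{pred}(p_k)\to0$.
2. Suppose each $\eta_k$ is multiplied by an independent uniform variable on $[1,2]$. Then, for any $\alpha\in(0,1)$ and any initialization, $\nabla_S\mathcal L_{pred}(p_k)\to0$ almost surely on the event that the run settles.

This theorem does not use Assumption 3.2. By Theorem 3.6(c), the condition $\sum\eta_k^2=\infty$ cannot be dropped.

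## 4 Examples and Results

### 4.1 Power-Law Schedules

Table 1 covers $\eta_k\propto(k+1)^{-q}$ and $\alpha_k\propto(k+1)^{-r}$, with $0<q\le1$ and $r>0$.

| Exponents | Behavior on $S$ |
|---|---|
| $r<2q$ and $2q+r\le1$ | selects by accuracy |
| $r>2q$ and $q\le1/4$ | selects by flatness |
| $r=2q$ and $q\le1/4$ | both drifts in (2) persist at the same order |
| $2q+r>1$ and $q>1/4$ | every point is stable |

*Table 1: The regimes for power-law schedules.*

The outcomes can be far apart. In the plane, take
$$\mathcal L_{dec}=\tfrac18\exp(\theta^{(1)})(\|\theta\|^2-1)^2,\qquad \mathcal L_{pred}=\|\theta-(0,2)\|^2.$$
Then $S$ is the unit circle and $\lambda=\exp(\theta^{(1)})$. Take $q=1/4$ with a generic prefactor. Almost every run started near the circle converges to $(0,1)$ when $r=1/4$, and to $(-1,0)$ under the sigmoid schedule.

### 4.2 Portfolio Optimization

Jeon et al. maximize $\hat y^\top a-a^\top\Sigma a$ subject to $\mathbf 1^\top a=1$. For $\Sigma\succ0$, the regret is
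$$\tfrac14(\hat y-y)^\top Q(\hat y-y),\qquad Q=\Sigma^{-1}-\frac{\Sigma^{-1}\mathbf 1\mathbf 1^\top\Sigma^{-1}}{\mathbf 1^\top\Sigma^{-1}\mathbf 1},\qquad Q\mathbf 1=0.$$
Take a linear model $\hat y_i=X_i\theta$ with $\sum_iX_i^\top X_i\succ0$. Let $\mathcal L_{dec}$ be the mean regret and $\mathcal L_{pred}$ the mean squared error. Suppose some feature shifts all returns equally, so that the affine space $S$ has positive dimension. Suppose also that the least squares solution is not in $S$. Let $\theta^*$ minimize $\mathcal L_{pred}$ on $S$.

**Theorem 4.1 (Exact Recovery).** Let $\alpha_k\to0$.

1. If $\sum\alpha_k\eta_k^2=\infty$, every run that does not stop converges to $\theta^*$. For power laws with $2q+r<1$, the error is $\|\theta_k-\theta^*\|=\Theta(\eta_k^2)$.
2. If $\sum\alpha_k\eta_k^2<\infty$, every point of $S$ is stable. Convergence to $\theta^*$ therefore fails on a nonempty open set of initializations.

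## 5 Conclusion

Prediction loss guidance continues to act after the decisions become optimal, at a rate proportional to $\alpha_k\eta_k^2$. Slowly decaying schedules use this effect to improve predictions at no asymptotic cost in decision loss. The sigmoid schedule and square-summable steps both give it up.

The analysis has three limitations. First, it concerns exact gradients and the plain update (1), without Adam or minibatches, and it excludes the bisector $\alpha=1$. Second, it requires a smooth decision loss, which rules out unrelaxed combinatorial regret. Third, for constant guidance we prove only stationarity on $S$, and for large constant weights we use randomized steps.

## A Proofs for Theorems

Write $f=\mathcal L_{dec}-\min\mathcal L_{dec}$, $h=\mathcal L_{pred}$, $u=u_{dec}$, $v=u_{pred}$ and $R=\sqrt f$. One step is
$$\theta^+=\theta-sd=\theta-\sigma(u+\alpha v),\qquad s=\eta m,\quad \|d\|=1,\quad \sigma\asymp s.$$
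We have $\langle u,d\rangle\ge(1-\bar\alpha)/2$ and $\|d-u\|\le2\alpha$.

Since $S$ is exhausted by countably many compact sets, we fix a compact $K\subset S$. Let $U$ be a small bounded neighborhood of $K$, such that the nearest point projection $\pi$ is smooth and $\nabla h\ne0$ near $\overline U$. For $\theta\in U$, put $p=\pi(\theta)$ and $z=\theta-p$, and let $P$ be the orthogonal projector onto $T_pS$. The point $p$ ranges over the compact set $\pi(\overline U)$. Taylor expansion gives
$$\nabla f(\theta)=Hz+\tfrac12\nabla^3f(p)[z,z]+O(\|z\|^3),\qquad R\asymp\|\nabla f\|\asymp\|z\|,\qquad \|Pu\|\le C\|z\|.$$
Positive constants $c,C$ depend only on the losses, $K$ and $\bar\alpha$. The meaning of "large $k$" may depend on the run.

### A.1 The Size of the Oscillation

**Lemma A.1.** If a run eventually stays in $U\setminus S$, then for large $k$ we have $\|z_k\|\le C\eta_k^2$, $\sigma_k\le C\eta_k^2$, and
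$$p_{k+1}-p_k=-\sigma_k\big(\alpha_k\nabla_Sh(p_k)/b(p_k)+O(\eta_k^2)\big).\tag{3}$$

*Proof.* We have $s\asymp\eta\sqrt R$ and $f^+\le f-csR+Cs^2$. If $R/\eta^2$ exceeds a large constant, this gives $R^+\le R-cs$. Otherwise both $\|z\|$ and $s$ are $O(\eta^2)$. Hence, for small $\eta$,
$$R^+\le\max\{R-c\eta\sqrt R,\ C_1\eta^2\}.\tag{4}$$
If $R_{k+1}>C_1\eta_k^2$ for all large $k$, then $\sqrt{R_{k+1}}\le\sqrt{R_k}-c\eta_k/2$, contradicting $\sum\eta_k=\infty$. So $R_k\le2C_1\eta_k^2$ at arbitrarily late times.

At any such time, (4) bounds $R_{k+1}/\eta_k^2$ by a constant strictly below $2C_1$. Since $\eta_{k+1}/\eta_k\to1$, the bound $R_k\le2C_1\eta_k^2$ propagates once $k$ exceeds a threshold independent of the run.

Now write $\theta^+=p+z'+\tau$, where $z'$ is normal and $\tau=-\sigma(Pu+\alpha Pv)$ is tangent. Since $\pi(p+z')=p$,
$$p^+-p=\int_0^1D\pi(p+z'+t\tau)\,\tau\,dt.\tag{5}$$
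Equation (3) follows from $D\pi(p)=P$, $Pu=O(\eta^2)$ and $Pv=\nabla_Sh/b+O(\eta^2)$. ∎

For the lower bound, fix $\mu>0$ below all positive eigenvalues of $H$ on $\pi(\overline U)$, and set $A=H+\mu P\succeq\mu I$. For $w\in\mathbb R^n$ and $\rho=\|w\|^{1/2}$, define
$$T(w)=w-Aw/\rho,\qquad V(w)=w^\top A^{-1}w-\tfrac23\rho^3,\qquad \Gamma(w)=V(w)-V(T(w)),$$
with $T(0)=0$. These functions are continuous in $(p,w)$.

**Lemma A.2.** We have $\Gamma\ge0$. Equality holds only if $w=0$, or if $Aw=\nu w$ with $\nu=2\rho$. In the latter case $V=-\nu^3/48$.

*Proof.* The function $\phi(w)=\frac23\|w\|^{3/2}$ is even and strictly convex, and $w^+=T(w)=w-A\nabla\phi(w)$. Therefore
$$w^\top A^{-1}w-(w^+)^\top A^{-1}w^+=\langle\nabla\phi(w),w+w^+\rangle.$$
It follows that
$$\Gamma=\phi(-w^+)-\phi(w)-\langle\nabla\phi(w),-w^+-w\rangle.$$
By strict convexity, this is nonnegative and vanishes only if $w^+=-w$. For $w\ne0$ that means $Aw=2\rho w$, and then $V=\nu^3/16-\nu^3/12$. ∎

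For a run that settles at $K$, put
$$w_k=\frac{\nabla f(\theta_k)}{\eta_k^2\|\nabla h(\theta_k)\|},\qquad\text{so that}\quad s_k=\eta_k^2\|\nabla h(\theta_k)\|\rho_k.$$
A subscript $k$ denotes evaluation at $(p_k,w_k)$. By Lemma A.1, $\|w_k\|\le C$ for large $k$. We also have $\nabla f(\theta_{k+1})=\nabla f(\theta_k)-s_k(H_k+o(1))d_k$ and $H_ku_k=A_ku_k+o(1)$. Hence
$$\|w_{k+1}-T_k(w_k)\|\le(C\alpha_k+o(1))\rho_k,\qquad V_{k+1}\le V_k-\Gamma_k+C\alpha_k+o(1).\tag{6}$$

**Lemma A.3.** There is $\alpha_*>0$ such that, if $\limsup\alpha_k<\alpha_*$, every run settling at $K$ has $\|w_k\|\ge c$ for large $k$. In particular, $\|z_k\|\asymp\sigma_k\asymp\eta_k^2$.

*Proof.* Only late times matter, so we may take $\bar\alpha=1/2$. For small $\alpha_*$, (6) gives
$$\mu\rho_k/2-\rho_k^2\le\|w_{k+1}\|\le C_2\rho_k.$$
Choose $r_0>0$ so small that $\|w_k\|<r_0$ implies $\|w_{k+1}\|\ge2\|w_k\|$, and that $V\le-\frac13\|w\|^{3/2}$ whenever $\|w\|\le C_2\sqrt{r_0}$. Put $\delta=\min\{r_0^{3/2}/3,\ \mu^3/100\}$.

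By Lemma A.2, $\Gamma$ has a positive lower bound on the compact set $\{-2\delta\le V\le-\delta\}$. Decrease $\alpha_*$ so that the error in the second part of (6) is eventually below both this bound and $\delta$. Then, for large $k$,
$$V_k\le-\delta\ \Longrightarrow\ V_{k+1}\le-\delta.\tag{7}$$

Suppose $\|w_k\|<r_0$ at a late time. Since $w_k\ne0$, its norm at least doubles at each step until it enters $[r_0,C_2\sqrt{r_0}]$. There $V\le-\delta$, so (7) gives $\frac23\|w_j\|^{3/2}\ge\delta$ at all later times. ∎

### A.2 The Direction of the Oscillation

**Lemma A.4.**

1. The Jacobian condition in Assumption 3.2 holds for $(t\eta_k)$ for all but countably many $t>0$.
2. Under that condition, the runs that are in a given null set at a given time, without having stopped earlier, start in a null set.
3. A set $X\subset\mathbb R^n$ is null if each of its points is the vertex of a truncated open cone that misses $X$.

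*Proof.* (1) The polynomial $t\mapsto\det(I-t\eta_kDg_{\alpha_k}(\theta))$ equals $1$ at $0$ and has degree at most $n$. For fixed $k$, each $\theta$ is therefore singular for at most $n$ values of $t$. In any ball, the measures of the singular sets thus have a finite sum over $t$, so only countably many are positive.

(2) Where both gradients are nonzero, $F_k$ is a local diffeomorphism off a null set. It therefore pulls null sets back to null sets.

(3) No point of $X$ is a density point of $\overline X$. Apply Lebesgue's density theorem. ∎

**Lemma A.5.** Suppose Assumption 3.2 holds and $\alpha_k\to0$. Then almost every run settling at $K$ is *aligned*, meaning that $\mathrm{dist}(w_k,\{\pm\lambda_k^2e_k/4\})\to0$.

*Proof.* **Step 1: an energy gap.** Summing (6) shows that, for each fixed $N$ and all large $k$,
$$\sum_{j=k}^{k+N-1}\Gamma_j\le C,\tag{8}$$
with $C$ independent of $N$. Thus $\liminf\Gamma_k=0$. Lemmas A.2 and A.3 give $\liminf V_k\le-\mu^3/48$, so $V_k<0$ eventually by (7).

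Let $E=V+\lambda^3/48$. Since $V\ge\rho^4/\lambda-\frac23\rho^3$, we have $E\ge0$, with equality only at $w=\pm\lambda^2e/4$. By the eigenvalue gap, all other zeros of $\Gamma$ have $E\ge2\Delta$ for some $\Delta>0$.

For each $\varepsilon>0$, the function $\Gamma$ has a positive lower bound on $\{\varepsilon\le E\le\Delta\}$. Also $E_{k+1}\le E_k-\Gamma_k+o(1)$. So if $E_k\le\Delta$ infinitely often, then $E_k\to0$ and the run is aligned. Every unaligned run therefore approaches the compact set
$$Z=\{(p,w):c\le\|w\|\le C,\ Pw=0,\ V\le0,\ E\ge\Delta\}.$$

**Step 2: the top direction expands along unaligned runs.** With $u=w/\|w\|$ and $\Pi=I-ee^\top$, define
$$J=I-\rho^{-1}\big(I-\tfrac12uu^\top\big)H,\qquad \Lambda=1-\lambda/\rho,\qquad \beta=\max\{1,\|\Pi J\Pi\|\}.$$
On $Z$, the inequality $V\le0$ gives $\rho\le2\lambda/3$, so $|\Lambda|\ge1/2$.

At a zero of $\Gamma$ in $Z$, we have $Hu=\nu u$ with $0<\nu=2\rho\le\lambda'$, where $\lambda'$ is the second eigenvalue of $H$. There $J=I-2H/\nu+uu^\top$, and hence
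$$\beta\le2\lambda'/\nu-1,\qquad |\Lambda|=2\lambda/\nu-1\ge(\lambda/\lambda')\,\beta.$$
By compactness, $\log(|\Lambda|/\beta)\ge c-C\Gamma$ on $Z$. Together with (8), this gives an $N$, common to all unaligned runs, such that for large $k$,
$$\prod_{j=k}^{k+N-1}|\Lambda_j|\ \ge\ 4\prod_{j=k}^{k+N-1}\beta_j\ \ge\ 4.\tag{9}$$
Choose signs so that $e_{k+1}-e_k\to0$, and put $a_k=\langle e_k,w_k\rangle$. By (6), $a_{k+1}=\Lambda_ka_k+o(1)$, so $|a_{k+N}|\ge4|a_k|-o(1)$. Since $a_k$ is bounded, $a_k\to0$.

**Step 3: an invariant cone.** We have
$$\frac{s}{\|\nabla f\|}=\frac1\rho,\qquad Du=\frac{(I-uu^\top)\nabla^2f}{\|\nabla f\|},\qquad Ds=\frac{u^\top\nabla^2f}{2\rho}+O(s).$$
Thus, for small $r_1$, we have $DF_k=J_k+O(r_1)+o(1)$ on the ball of radius $r_1\eta_k^2$ about $\theta_k$. Since $a_k\to0$,
$$J_k=\Lambda_ke_ke_k^\top+\Pi_kJ_k\Pi_k+o(1).$$
Up to $o(1)$, the product of $N$ consecutive matrices is therefore a matrix $M_k$ that multiplies $e_k$ by $\prod\Lambda_j$ and preserves $e_k^\perp$, where its norm is at most $\prod\beta_j$.

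Fix $r_1$ small enough, independently of the run. For large $k$, the next $N$ steps turn a displacement $\xi$ with $\|\xi\|\le r_1\eta_k^2$ into a displacement $\xi'$ with $\|\xi'-M_k\xi\|\le\|\xi\|/10$. Let $\mathcal C_k=\{\xi:\|\Pi_k\xi\|\le|\langle e_k,\xi\rangle|\}$. By (9),
$$\xi\in\mathcal C_k,\ \ \|\xi\|\le r_1\eta_k^2\quad\Longrightarrow\quad \xi'\in\mathcal C_{k+N},\ \ 2\|\xi\|\le\|\xi'\|\le C_3\|\xi\|.\tag{10}$$

**Step 4: unaligned runs are null.** Take a second unaligned run $\tilde\theta_k$. Suppose $\xi_k=\tilde\theta_k-\theta_k$ lies in $\mathcal C_k$ and $\|\xi_k\|\le2C_3r_1\eta_k^2$. Then
$$\lambda_k\langle e_k,\xi_k\rangle=\langle e_k,\nabla f(\tilde\theta_k)-\nabla f(\theta_k)\rangle+O(\eta_k^4)=O\big(\eta_k^2(|a_k|+|\tilde a_k|+\eta_k^2)\big).$$
Once $|a_k|$, $|\tilde a_k|$ and $\eta_k$ are below a fixed tolerance, this improves the bound to $\|\xi_k\|\le r_1\eta_k^2$.

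Let $X_j$ consist of the time-$j$ states of those unaligned runs for which (10), this tolerance and the preceding bounds hold at all $k\ge j$. Suppose two points of $X_j$ differ by a nonzero vector in $\mathcal C_j$ of norm at most $r_1\eta_j^2$. By induction, their separation at least doubles every $N$ steps while remaining below $r_1\eta_k^2$. This is impossible, so $X_j$ is null by Lemma A.4(3). Lemma A.4(2) and a union over $j$ finish the proof. ∎

### A.3 Proof of Theorem 3.5

Write $\theta=p+\epsilon\zeta$, where $\epsilon=\eta^2$ and $\zeta\ne0$ is normal to $S$. By Taylor's formula, $\nabla f(\theta)/\epsilon$ and $P\nabla f(\theta)/\epsilon^2$ extend smoothly to $\epsilon=0$, with values $H\zeta\ne0$ and $\frac12P\nabla^3f[\zeta,\zeta]$. Hence $u$, $d$, $s/\epsilon$ and $Pu/\epsilon$ are smooth in $(p,\zeta,\epsilon,\alpha)$ up to $\epsilon=0$. By (5),
$$p^+=p-\alpha\epsilon\,G_1-\epsilon^2G_2,\qquad \theta^+-p^+=\epsilon W,\tag{11}$$
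for smooth functions $G_1,G_2,W$. Their values at $\epsilon=\alpha=0$ are
$$G_1=\sqrt{\frac{\|H\zeta\|}{b}}\,\nabla_Sh,\qquad G_2=\frac12\sqrt{\frac{b}{\|H\zeta\|}}\,P\nabla^3f[\zeta,\zeta],\qquad W=\zeta-\sqrt{\frac{b}{\|H\zeta\|}}\,H\zeta.$$

Put $\zeta^*=\lambda be/4$. Since $H_k\zeta_k=b(p_k)w_k+o(1)$, an aligned run has $\zeta_k=\pm\zeta^*(p_k)+o(1)$. The derivative formula for a simple eigenvalue is $\nabla_S\lambda=P\nabla^3f[e,e]$. At $\zeta=\pm\zeta^*$ we therefore get
$$G_1=\frac\lambda2\nabla_Sh,\qquad G_2=\frac{\lambda b^2}{16}\nabla_S\lambda,\qquad W=-\zeta.$$
This gives (2) and the alternation of signs. The gradient norm ratio equals $\eta_k^2\|w_k\|\sim\eta_k^2\lambda_k^2/4$. Lemma A.5 completes the proof. ∎

### A.4 Proof of Theorem 3.6

We use a standard consequence of Sard's theorem.

**Lemma A.6.** Let $\psi$ be smooth on $S$, and let $p_k$ stay in a compact subset of $S$. Suppose $p_{k+1}=p_k-\gamma_k(\nabla_S\psi(p_k)+o(1))$, with $0<\gamma_k\to0$ and $\sum\gamma_k=\infty$. Then $\nabla_S\psi(p_k)\to0$.

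*Proof.* We have $\psi(p_{k+1})-\psi(p_k)=-\gamma_k(\|\nabla_S\psi(p_k)\|^2+o(1))$. So a regular value of $\psi$ is crossed upward only finitely often. Regular values are dense by Sard's theorem, and hence $\psi(p_k)$ converges.

Suppose a cluster point is not critical. In a small ball about it, each late step lowers $\psi$ by at least $c\gamma_k\ge c'\|p_{k+1}-p_k\|$. Since $\sum\gamma_k=\infty$, each visit to the ball of half the radius is followed by an exit from the full ball. Each such passage lowers $\psi$ by a fixed amount, contradicting convergence. ∎

**Cases (a) and (b).** Take $(\psi,\gamma_k)=(h|_S,\alpha_k\eta_k^2)$ in (a), and $(\psi,\gamma_k)=(\lambda,\eta_k^4)$ in (b). By (2), an aligned run satisfies
$$p_{k+1}=p_k-\gamma_k\big(\varphi(p_k)\nabla_S\psi(p_k)+o(1)\big),$$
where $\varphi=\lambda/2$ or $\varphi=\lambda b^2/16$ is positive. Lemma A.6 gives $\nabla_S\psi(p_k)\to0$.

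If the critical points are nondegenerate, they are isolated and countable. Since $p_{k+1}-p_k\to0$, the run converges to one of them. It remains to show that a critical point $p^*$ with a negative Hessian eigenvalue attracts only a null set of aligned runs.

Fix one of the two alternating sign patterns. At time $k$, use the coordinates
$$t=P(p^*)(p-p^*),\qquad \omega=\pm(-1)^kz/\eta_k^2-\zeta^*(p),$$
with $\omega$ expressed in a smooth orthonormal normal frame. The runs in question tend to $(0,0)$. By (11), one step has the form
$$(t,\omega)\mapsto\big(t+\gamma_k\mathcal G_k(t,\omega),\ \mathcal W_k(t,\omega)\big).$$
At $\epsilon=\alpha=0$, the functions $G_1,G_2$ are even in $\zeta$ and $W$ is odd. Therefore $\mathcal G_k\to\mathcal G$ and $\mathcal W_k\to\mathcal W$ in $C^1$ near the origin, with limits independent of parity. At the origin:

- $\partial_t\mathcal G=-\varphi(p^*)\,\mathrm{Hess}_S\psi(p^*)$ is symmetric and has a positive eigenvalue.
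- $\partial_t\mathcal W=0$, because $\mathcal W(t,0)=0$ for all $t$.
- $\partial_\omega\mathcal W=2H/\lambda-I-ee^\top$ on the normal space. Its eigenvalues are $0$ and $2\nu/\lambda-1$, for the eigenvalues $\nu\in(0,\lambda)$ of $H$. Its norm is therefore some $\vartheta<1$.

Split $t=(t^u,t^s)$ along the positive and negative eigenspaces of $\partial_t\mathcal G$, and let $\ell$ be its least positive eigenvalue. For any $\tau>0$, on a small ball and for large $k$, the derivatives of $\mathcal G_k,\mathcal W_k$ are within $\tau$ of those of $\mathcal G,\mathcal W$ at the origin. Consider two states in this ball whose difference lies in the cone
$$\|\delta t^s\|\le\|\delta t^u\|,\qquad \|\delta\omega\|\le\chi\|\delta t^u\|,$$
where $0<\chi\le1$. After one step,
$$\|\delta t^u_+\|\ge\big(1+\gamma_k(\ell-C\chi-C\tau)\big)\|\delta t^u\|,$$
$$\|\delta t^s_+\|\le\big(1+\gamma_k(C\chi+C\tau)\big)\|\delta t^u\|,\qquad \|\delta\omega_+\|\le(\vartheta\chi+C\tau)\|\delta t^u\|.$$
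Choose $\chi$ small, and then $\tau$ small. The cone is then invariant, and $\|\delta t^u\|$ grows by a factor of at least $1+\ell\gamma_k/2$ per step.

Since $\sum\gamma_k=\infty$, two runs that remain in the ball from a late time $j$ onward cannot differ at time $j$ by a nonzero cone vector. Lemma A.4 shows that these runs start in a null set. A union over $j$, the two sign patterns and the points $p^*$ proves (a) and (b).

**Case (c).** By (3), $\|p_{k+1}-p_k\|\le C(\alpha_k\eta_k^2+\eta_k^4)$ for large $k$, so settling runs converge.

For stability, let $K$ be a compact neighborhood of $p$ in $S$, and let $\varepsilon$ be small. Choose $j$ so large that the bound $R_k\le2C_1\eta_k^2$ propagates in $U$ for $k\ge j$, and that $C\sum_{k\ge j}(\alpha_k\eta_k^2+\eta_k^4)<\varepsilon/2$.

The maps $F_0,\dots,F_{j-1}$ are continuous and fix $p$. A run started close enough to $p$ thus has $R_j\le2C_1\eta_j^2$ and $\|p_j-p\|<\varepsilon/2$. By induction it stays in $U$, with $\|p_k-p\|<\varepsilon$. It either stops on $S$ or converges to a point of $S$. ∎

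### A.5 Proof of Theorem 3.8

By (3) and Lemma A.6, it suffices to show $\sum\sigma_k=\infty$. In part 1, this follows from Lemma A.3.

In part 2, Lemma A.1 still holds, because it uses the step length only through $s_k\asymp\eta_k\sqrt{R_k}$. Put $x_k=\|\nabla f(\theta_k)\|/\eta_k^2$, so that $\sigma_k\asymp\eta_k^2\sqrt{x_k}$.

For $U$ small and $\theta_k\in U\setminus S$, the normal component of $d_k$ is bounded below, since $\langle u_k,d_k\rangle\ge c$ and $Pu_k$ is small. Hence $d_k^\top\nabla^2f\,d_k\ge c$ along the step, once $k$ exceeds a deterministic threshold. As a function of the random multiplier, $\langle\nabla f(\theta_{k+1}),d_k\rangle$ therefore has slope at most $-c\eta_k^2\sqrt{x_k}$. Conditionally on the past $\mathcal F_k$,
$$\Pr\big(x_{k+1}\le t\sqrt{x_k}\mid\mathcal F_k\big)\le Ct\qquad(t>0).$$
With $\ell_k=\max\{0,-\log x_k\}$, integration gives $\mathbb E[\ell_{k+1}\mid\mathcal F_k]\le\ell_k/2+C$.

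Fix large integers $j$ and $L$. Let $\mathcal E_k$ be the event that $\ell_j\le L$ and $\theta_j,\dots,\theta_k\in U\setminus S$, and put $\mathcal E=\bigcap_k\mathcal E_k$. By induction, $\mathbb E[\ell_k1_{\mathcal E_k}]$ is bounded. Let
$$Q_k=\sum_{i=j}^k\eta_i^2,\qquad \bar\ell_k=Q_k^{-1}\sum_{i=j}^k\eta_i^2\ell_i.$$
Fatou's lemma gives $\liminf\bar\ell_k<\infty$ almost surely on $\mathcal E$. By Jensen's inequality,
$$\sum_{i=j}^k\eta_i^2\sqrt{x_i}\ge Q_k\exp(-\bar\ell_k/2).$$
Since $Q_k\to\infty$, the series diverges almost surely on $\mathcal E$. Countably many such events cover the event of settling. ∎

### A.6 Proof of Proposition 3.4

(1) Suppose the bounded run never stops, and write $f_k=f(\theta_k)$. For each $\varepsilon>0$ and large $k$, the inequality $f_k\ge\varepsilon$ implies $f_{k+1}\le f_k-c_\varepsilon s_k$. Also $f_{k+1}-f_k\to0$. So either $f_k\to0$ and the run settles, or $f_k\ge\varepsilon$ eventually for some $\varepsilon>0$.

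In the second case, $L_k=\sum_{j\ge k}s_j$ is finite and positive, and $\theta_k\to\theta_\infty\notin S$. Since $\sum\eta_k=\infty$, we must have $\nabla h(\theta_\infty)=0$. With constants depending on the run, nondegeneracy gives
$$\|\nabla h(\theta_k)\|\ge c\|\theta_k-\theta_\infty\|\ge c'(f_k-f(\theta_\infty))\ge c''L_k.$$
Hence $L_k-L_{k+1}=s_k\ge c\eta_k\sqrt{L_k}$, so $\sqrt{L_k}-\sqrt{L_{k+1}}\ge c\eta_k/2$. This contradicts $\sum\eta_k=\infty$.

(2) Take $K=S$. By continuity, a run started close enough to $S$ stays close for any prescribed number of steps. After that, (4) keeps it in $U$. It either stops on $S$ or settles by Lemma A.1.

In both cases, the possible stopping points form a null set, so Lemma A.4(2) gives the last claim. ∎

### A.7 Proof of Theorem 4.1

Here $P$ is constant and $Pu=0$. Write $\theta-\theta^*=t+z$, with $t$ tangent and $z$ normal, and let $B=\nabla^2h\succ0$. Since $P\nabla h(\theta^*)=0$,
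$$t^+=t-\sigma\alpha Pv=t-\gamma PB(t+z),\qquad \gamma=\sigma\alpha/\|\nabla h\|.\tag{12}$$

We first show that every run is bounded. Fix a large $M$ and put $Y=\max\{1,R,\|t\|/(2M)\}$. Then $\sigma\asymp s\le C_M\eta\sqrt{RY}\le C_M\eta Y$. For small $\eta$:

- The inequality $f^+\le f-csR+Cs^2$ holds globally. As in Lemma A.1, it gives $R^+\le\max\{R,C_M\eta^2Y\}\le Y$.
- If $\|t\|\le MY$, then $\|t^+\|\le\|t\|+\sigma\le2MY$.
- If $\|t\|>MY$, then $\|z\|\le C\|t\|/M$. For $M$ large, this gives $\langle v,t\rangle\ge c\|t\|$. Hence $\|t^+\|^2\le\|t\|^2-2c\sigma\alpha\|t\|+\sigma^2\alpha^2\le\|t\|^2$.

So $Y$ is eventually nonincreasing. By Proposition 3.4, every run that does not stop settles. Lemma A.3 gives $\|z_k\|\asymp\eta_k^2$ and $\gamma_k\asymp\alpha_k\eta_k^2$. Then (12) yields
$$\|t_{k+1}\|\le(1-c\gamma_k)\|t_k\|+C\gamma_k\eta_k^2.$$
If $\sum\gamma_k=\infty$, it follows that $t_k\to0$. For power laws with $2q+r<1$, we have $\eta_k^2/\eta_{k+1}^2=1+o(\gamma_k)$, so the same recursion bounds $\|t_k\|/\eta_k^2$. This proves part 1.

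For part 2, (12) gives $\|p_{k+1}-p_k\|\le\sigma_k\alpha_k$. The proof of Theorem 3.6(c) therefore applies without the $\eta_k^4$ term. ∎
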